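# On the number of matrix-vector products needed to maximize a sum of Rayleigh quotients on the unit sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the sum of one Rayleigh quotient and $k-1$ generalized Rayleigh quotients on the unit sphere of $\mathbb R^n$. We fix $k\ge2$ and assume that the numerator matrices have norm at most one and the denominator matrices have eigenvalues in $[1,2]$. We show that global maximization to a small additive accuracy $\varepsilon$ takes $\varepsilon^{-(k-1)}\log n$ matrix-vector products, up to a power of $\log(1/\varepsilon)$. The upper bound holds in every dimension and needs no spectral gap. The lower bound holds for all randomized adaptive algorithms once $n$ exceeds a fixed power of $1/\varepsilon$. Only products are counted, and arithmetic is exact. For $k\ge3$ a global maximizer need not be a dominant eigenvector of the associated nonlinear eigenvalue problem. We replace that principle by a topological criterion, which leads to a subspace method with the optimal exponent.

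**Keywords** Rayleigh quotient · nonlinear eigenvalue problem · global optimization · subspace method · query complexity

**Mathematics Subject Classification** 90C26 · 90C32 · 65F15 · 68Q17

## 1 Introduction

Fix $k\ge2$ and put $r=k-1$. For real symmetric $n\times n$ matrices $B_i,W_i,D$, we study the problem

$$f^*=\max_{\|x\|=1}f(x),\qquad f(x):=\sum_{i=1}^{r}\frac{x^\top B_ix}{x^\top W_ix}+x^\top Dx, \tag{1.1}$$

under the normalization

$$\|B_i\|\le1,\qquad \|D\|\le1,\qquad I\preceq W_i\preceq2I. \tag{1.2}$$

Zhang [21] investigated the case $k=2$, with applications to sparse Fisher discriminant analysis and multi-user MIMO systems. Such sums also occur in eigenvalue backward errors [14] and multi-source total least squares [9].

Write $b_i(x)=x^\top B_ix$ and $w_i(x)=x^\top W_ix$. A critical point $x$ of (1.1) is an eigenvector of

$$E(x)=D+\sum_i\Big(\frac{B_i}{w_i(x)}-\frac{b_i(x)}{w_i(x)^2}W_i\Big).$$

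For $k=2$, Zhang proved that a global maximizer belongs to the largest eigenvalue of $E(x)$. This principle underlies the restart strategy of [21] and the self-consistent field iteration of [22]. Zhang and Chang [23] extended it to certain longer sums. Over the reals it can fail as soon as $k=3$.

*Example 1.1* Ignoring (1.2), take $B_1=B_2=-4I$, $W_1=\mathrm{diag}\{3,1\}$, $W_2=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $D=4I-W_1-W_2$. Up to a multiple of $I$, the matrix $E(x)$ is the traceless matrix $\sum_i(4/w_i^2-1)(W_i-2I)$. Its Rayleigh quotient at $x$ is $\sum_i(4/w_i^2-1)(w_i-2)$. This is negative, because $(w_1-2)^2+(w_2-2)^2=1$. Hence no unit vector $x$ belongs to the largest eigenvalue of $E(x)$.

Large instances are accessed through matrix-vector products, as in the local trust-region method of [21]. We ask how many products a *global* solution requires.

For a single Rayleigh quotient the answer is of order $\varepsilon^{-1/2}\log n$ when $n$ is large. The Lanczos method attains it [12], and Simchowitz, El Alaoui and Recht [18] proved it optimal; see [4,6] for related lower bounds. For $k=2$, Nguyen, Sheu and Xia [16] reduced (1.1) to a one-parameter family of semidefinite programs. Wang, Wang and Xia [20] showed that $O(1/\varepsilon)$ of these programs suffice, and Wang and Xia [19] obtained linear time for fixed accuracy. We know of no published lower bound for (1.1) beyond the one inherited from the eigenvalue problem.

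In our model, one *product* consists of choosing $v\in\mathbb R^n$ and receiving $Dv$ and all $B_iv,W_iv$. The choices may be randomized and adaptive. Arithmetic is exact, and all other computation is free. An *$\varepsilon$-maximizer* is a unit vector $x$ with $f(x)\ge f^*-\varepsilon$.

**Theorem 1.1** *For every $k\ge2$ there are constants $c,C,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $n\ge2$, some randomized algorithm uses at most*
$$C\,\varepsilon^{-(k-1)}\,\log n\,\big(\log(1/\varepsilon)\big)^C$$
*products and returns an $\varepsilon$-maximizer with probability at least $2/3$ on every instance satisfying (1.2).*

*(ii) If $n\ge\varepsilon^{-C}$, every randomized algorithm with this guarantee uses at least*
$$c\,\varepsilon^{-(k-1)}\log n$$
*products in the worst case. This remains true if the $B_i$ and $W_i$ are given explicitly and only $f^*$ is to be estimated within $\varepsilon$.*

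The exponent can be understood as follows. Each ratio $b_i/w_i$ has one convex and one concave direction. A grid of width $\sqrt\varepsilon$ in the $r$ convex directions, with a Lanczos run at each node, suggests the exponent $k/2$. A grid in all $2r$ directions suggests $k-\frac12$. The theorem says that $2r-1$ directions must be searched. All concave directions but one can be made to act as convex ones. The last can be saved, because the multipliers for which few eigenvalues exceed a given level form an almost convex set, and the expensive work lies along its boundary.

Section 2 gives the criterion that replaces the dominant eigenvector principle. Section 3 builds a subspace method on it and proves (i). Section 4 establishes a lower bound for a testing problem, and Section 5 embeds that problem in (1.1) to prove (ii). Section 6 contains final remarks. Borrowed ideas are credited where they are used.

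**Notation.** The unit sphere is $\mathscr M$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric $A$, its eigenvalues are $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, its positive part is $A_+$, and its compression to a subspace $\mathscr U$ is $A_{\mathscr U}$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $k$, and $\varepsilon$ is sufficiently small.

## 2 Characterization of the global maximum

### 2.1 A max-min reformulation

In Sections 2 and 3 we replace $B_i$ by $B_i+2W_i$. This adds $2r$ to $f$ and gives $I\preceq B_i\preceq5I$. Following the quadratic transform of [17], for $\theta\in[\frac12,3]^r$ and $x\in\mathscr M$ put

$$f_\theta(x):=x^\top Dx+\sum_i\big(2\theta_i\sqrt{b_i}-\theta_i^2w_i\big)=f(x)-\sum_iw_i\Big(\theta_i-\frac{\sqrt{b_i}}{w_i}\Big)^2. \tag{2.1}$$

Thus $f_\theta\le f$. Since $\sqrt{b_i}/w_i\in[\frac12,3]$, a grid of width $\sqrt\varepsilon$ contains a node $\theta$ with $\max_{\mathscr M}f_\theta\ge f^*-2r\varepsilon$.

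Fix $\theta$ and a level $\gamma$ with $|\gamma|\le C$. For $\eta\in\mathbb R^r$ define

$$H(\eta):=H_0+\sum_i\eta_iB_i+\tau(\eta)I,\qquad H_0:=D-\sum_i\theta_i^2W_i-\gamma I.$$

Here $\tau(\eta)=\sum_i\theta_i^2/\eta_i$, with $1/\eta_i$ continued by its tangent line for $\eta_i<\frac15$. With $\mathscr B=[\frac15,3]^r$ we have

$$f_\theta(x)-\gamma=\min_{\eta\in\mathscr B}x^\top H(\eta)x. \tag{2.2}$$

The minimum is attained at $\eta_i(x)=\theta_i/\sqrt{b_i(x)}$. Since $\tau$ is convex and Lipschitz, there is a constant $L\ge1$ such that

$$\|H(\eta)-H(\eta')\|\le L\|\eta-\eta'\|,\qquad H\Big(\sum_j\alpha_j\eta^j\Big)\preceq\sum_j\alpha_jH(\eta^j) \tag{2.3}$$

for all convex combinations.

**Lemma 2.1** *A subspace $\mathscr U$ contains a unit vector with $f_\theta>\gamma$ if and only if there is a continuous map $x:\mathscr B\to\mathscr U\cap\mathscr M$ with $x(\eta)^\top H(\eta)x(\eta)>0$ for all $\eta$.*

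*Proof* Given such a vector, take the constant map. Conversely, by Brouwer's theorem there is $\bar\eta\in\mathscr B$ with $\eta(x(\bar\eta))=\bar\eta$. Then (2.2) gives $f_\theta(x(\bar\eta))>\gamma$. ∎

### 2.2 A sufficient condition on the subspace

Stratifying multipliers by the inertia of a pencil is the basis of Agrachev's theory of quadratic inequalities; see [2]. We need only the compact set

$$Z(\mathscr U):=\{\eta\in\mathscr B\mid H(\eta)_{\mathscr U}\text{ has at most }r\text{ positive eigenvalues}\}.$$

It can only shrink when $\mathscr U$ grows. Let $\mathscr E_\mu(\eta)$ be the span of the eigenvectors of $H(\eta)$ with eigenvalues at least $\mu$.

**Theorem 2.1** *Let $\mu>0$. Suppose that for every $\eta\in Z(\mathscr U)$, the orthogonal projection $u$ onto $\mathscr U$ of any nonzero vector of $\mathscr E_\mu(\eta)$ satisfies $u^\top H(\eta)u>0$. If $\max_{\mathscr M}f_\theta>\gamma+\mu$, then $\mathscr U$ contains a unit vector with $f_\theta>\gamma$.*

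*Proof* Let $f_\theta(x^*)>\gamma+\mu$. By (2.2), the vector $(H(\eta)-\mu I)_+x^*\in\mathscr E_\mu(\eta)$ is nonzero for every $\eta\in\mathscr B$. Let $u(\eta)$ be its projection onto $\mathscr U$, and for $e\in\mathscr U$ put

$$y_e(\eta):=\big(H(\eta)_{\mathscr U}\big)_+\,(u(\eta)+e).$$

This is Lipschitz in $\eta$, because $A\mapsto A_+$ is a projection onto a convex cone. We claim that $y_e$ vanishes nowhere for some $e$.

On $Z(\mathscr U)$ the hypothesis gives $y_0\ne0$. By compactness, $y_e\ne0$ there for all small $e$.

The rest of $\mathscr B$ is the union of the compact sets $\{\lambda_{r+1}(H(\eta)_{\mathscr U})\ge1/j\}$, $j\ge1$. Take an $h$-net of one of them with $O(h^{-r})$ points; here constants may depend on everything except $h$ and $e$. If $\|e\|\le1$ and $y_e$ vanishes on this set, then $\|y_e\|=O(h)$ at some net point. For each net point, this confines $r+1$ orthonormal coordinates of $e$ to intervals of length $O(h)$. These $e$ therefore have total volume $O(h)$, and letting $h\to0$ shows that they form a null set. The claim follows.

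The vector $y_e(\eta)$ lies in the positive spectral subspace of $H(\eta)_{\mathscr U}$. Hence Lemma 2.1 applies to $y_e/\|y_e\|$. ∎

The set $Z(\mathscr U)$ need not be convex, but its convex hull has a similar property. This is a finite-dimensional analogue of the convexity of the joint essential numerical range [13].

**Lemma 2.2** *If $\eta\in\operatorname{conv}Z(\mathscr U)$, then $H(\eta)_{\mathscr U}$ has at most $r(r+1)$ positive eigenvalues.*

*Proof* Write $\eta$ as a convex combination of $r+1$ points $\eta^j\in Z(\mathscr U)$. Each $H(\eta^j)$ is nonpositive on a subspace of $\mathscr U$ of codimension at most $r$. By (2.3), $H(\eta)$ is nonpositive on their intersection. ∎

## 3 A subspace method for problem (1.1)

We construct a subspace satisfying Theorem 2.1 with $\mu=O(\varepsilon)$, starting from $\mathscr U=\{0\}$. One product is spent on each vector added to $\mathscr U$. Thus $H(\eta)_{\mathscr U}$ for all $\eta$, the set $Z(\mathscr U)$, and the restriction of $f$ to $\mathscr U$ are always known.

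### 3.1 Locating the relevant multipliers

We use the following consequence of [12, Theorem 4.2]. If $A$ is symmetric of order at most $n$ and $\|A\|\le C$, then $O(\varepsilon^{-1/2}\log(n/\delta))$ randomly started Lanczos steps give, with probability at least $1-\delta$, a unit vector $z$ with $z^\top Az\ge\lambda_1(A)-\varepsilon$. There will be $\varepsilon^{-O(1)}$ runs. We take $\delta$ to be a sufficiently high power of $\varepsilon$, so that all succeed with probability at least $2/3$, and we assume that they do.

Put $\nu=r(r+1)+1$.

**Lemma 3.1** *For $\|\eta\|\le C$, using $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ products one finds either*

*(a) a subspace of dimension $\nu$ on which $H(\eta)\succ\varepsilon I$, or*

*(b) a subspace of codimension less than $\nu$ on which $H(\eta)\preceq2\varepsilon I$.*

*Proof* Let $A=H(\eta)-\varepsilon I$. Given $z_1,\dots,z_{j-1}$, run Lanczos on the compression of $A$ to $\{Az_1,\dots,Az_{j-1}\}^\perp$ to obtain $z_j$. If this space is zero or $z_j^\top Az_j\le0$, it satisfies (b). Otherwise continue. After $\nu$ successes, the $z_j$ are $A$-orthogonal with $z_j^\top Az_j>0$, so their span satisfies (a). ∎

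We call this a *test* at $\eta$. In case (a) we add the subspace to $\mathscr U$. In case (b) we call $\eta$ *certified*. The next two lemmas use Dudley's device [8] of viewing a convex body from a net on a surrounding surface.

**Lemma 3.2** *With $O(\varepsilon^{-(r-1)/2}\log(1/\varepsilon))$ tests one can ensure that every point of $Z(\mathscr U)$ lies within $2\varepsilon$ of the convex hull of the certified points.*

*Proof* Take a sphere of radius $O(1)$ that surrounds $\mathscr B$ at distance at least $1$. Choose a $\sqrt\varepsilon$-net of it with $O(\varepsilon^{-(r-1)/2})$ points. For each net point $\zeta$, run the following cutting plane method, starting from the body $[-1,4]^r$. Stop altogether if $Z(\mathscr U)$ becomes empty.

Test the centroid $p$ of the current body.

- In case (a), Lemma 2.2 and (2.3) show that $p$ has distance more than $\varepsilon/L$ from the updated $\operatorname{conv}Z(\mathscr U)$. Keep a half-space through $p$ that contains the $\varepsilon/L$-neighborhood of this set.
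- In case (b), keep $\{y\mid(y-p)^\top(p-\zeta)\le0\}$. Every discarded point is farther from $\zeta$ than $p$ is.

Each cut removes at least a fraction $1/e$ of the volume [11]. Stop after $O(\log(1/\varepsilon))$ cuts, when the body contains no ball of radius $\varepsilon/L$. If $\eta$ belongs to the final $Z(\mathscr U)$, some point within $\varepsilon/L$ of $\eta$ was discarded, necessarily in case (b). So there is a certified $p$ with $\|p-\zeta\|\le\|\eta-\zeta\|+\varepsilon$.

Now let $v$ be any unit vector. Choose $\zeta$ within $\sqrt\varepsilon$ of the point where the ray $\eta+\mathbb R_+v$ meets the sphere. The component of $\zeta-\eta$ along $v$ is at least $\frac12$, and the orthogonal component has norm at most $\sqrt\varepsilon$. Hence $\|\zeta-\eta\|\le v^\top(\zeta-\eta)+\varepsilon$, and

$$v^\top(p-\eta)\ge v^\top(\zeta-\eta)-\|p-\zeta\|\ge-2\varepsilon.$$

Since $v$ is arbitrary, the separation theorem completes the proof. ∎

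**Lemma 3.3** *A nonempty compact convex set $\mathscr K\subset\mathbb R^r$ of diameter $O(1)$ can be covered by $O(\varepsilon^{-(r-1)/2})$ simplices, possibly degenerate, each with $r+1$ vertices within $2\varepsilon$ of $\mathscr K$.*

*Proof* Let $\pi$ be the nearest-point projection onto the closed $2\varepsilon$-neighborhood of $\mathscr K$, and let $v(\zeta)=\zeta-\pi(\zeta)$. Both maps are $1$-Lipschitz. Take a cube of size $O(1)$ surrounding that neighborhood at distance at least $1$. Triangulate its boundary into $O(\varepsilon^{-(r-1)/2})$ simplices of diameter at most $\sqrt\varepsilon$, and let $\hat\pi$ be the piecewise linear interpolant of $\pi$.

For $\zeta,\zeta'$ in one simplex,

$$v(\zeta)^\top(\pi(\zeta)-\pi(\zeta'))\le(v(\zeta)-v(\zeta'))^\top(\pi(\zeta)-\pi(\zeta'))\le\varepsilon.$$

For $\eta\in\mathscr K$ we also have $v(\zeta)^\top(\pi(\zeta)-\eta)\ge2\varepsilon\|v(\zeta)\|\ge2\varepsilon$. So both $\hat\pi(\zeta)-\eta$ and $\zeta-\eta$ have positive inner product with $v(\zeta)$. As maps from the boundary of the cube to $\mathbb R^r\setminus\{0\}$ they are therefore homotopic, and $\hat\pi(\zeta)-\eta$ takes every direction.

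Fix $p_0\in\mathscr K$. It follows that every $\eta\in\mathscr K$ lies on a segment from $p_0$ to some $\hat\pi(\zeta)$. Joining $p_0$ to the image of each simplex gives the cover. ∎

### 3.2 Capturing the eigenvectors over a simplex

A whole simplex costs little more than one Lanczos run. The reason is a Neumann series argument familiar from reduced basis methods; see [3].

**Lemma 3.4** *Let $K_0,\dots,K_{r+1}$ be symmetric with $\varepsilon I\preceq K_j\preceq CI$, and let $b$ be a vector. With $\varepsilon^{-1/2}(\log(1/\varepsilon))^{O(1)}$ multiplications by the $K_j$, one obtains a subspace of dimension $(\log(1/\varepsilon))^{O(1)}$ that is within $\varepsilon^2\|b\|$ of $K(\alpha)^{-1}b$ for every convex combination $K(\alpha)=\sum_j\alpha_jK_j$.*

*Proof* Round each $\max\{\alpha_j,\varepsilon\}$ up to a power of two $\hat\alpha_j$, and put $\hat K=\sum_j\hat\alpha_jK_j$. There are $O(\log^{r+2}(1/\varepsilon))$ possible $\hat K$, and

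$$K(\alpha)\preceq\hat K\preceq2K(\alpha)+C\varepsilon I\preceq CK(\alpha).$$

Chebyshev approximation gives a polynomial $Q$ in $\hat K$, of degree $O(\varepsilon^{-1/2})$, with $\frac12\hat K^{-1}\preceq Q\preceq\hat K^{-1}$. The iteration

$$y_0=0,\qquad y_{t+1}=y_t+Q(b-K(\alpha)y_t)$$

contracts the error in the $K(\alpha)$-norm by a factor $1-c$. It reaches the stated accuracy after $T=O(\log(1/\varepsilon))$ steps.

For fixed $\hat K$, the iterate $y_t$ is a polynomial in $\alpha$ of degree less than $t$. Running the iteration on its $O(T^{r+2})$ vector coefficients takes $O(T^{r+3})$ applications of $Q$ and the $K_j$. Take the span of the coefficients of $y_T$ over all $\hat K$. ∎

**Theorem 3.1** *There is a constant $C_1$ such that, for given $\theta$ and $\gamma$, a subspace satisfying the hypothesis of Theorem 2.1 with $\mu=C_1\varepsilon$ can be constructed with $\varepsilon^{-r/2}\log n\,(\log(1/\varepsilon))^{O(1)}$ products, provided the Lanczos runs succeed.*

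*Proof* Apply Lemma 3.2. If $Z(\mathscr U)$ is empty, we are done. Otherwise apply Lemma 3.3 to the $2\varepsilon$-neighborhood of the convex hull of the certified points. This covers $Z(\mathscr U)$ by $O(\varepsilon^{-(r-1)/2})$ simplices.

Consider one simplex, with vertices $\eta^0,\dots,\eta^r$. Each vertex is within $4\varepsilon$ of a convex combination of $r+1$ certified points. Intersect the subspaces given by Lemma 3.1(b) at all these points, and call the intersection $\mathscr N^\perp$. Then $\dim\mathscr N\le(r+1)^2\nu$. With $C_1=3+4L$, (2.3) gives

$$K_j:=(\mu I-H(\eta^j))_{\mathscr N^\perp}\succeq\varepsilon I,\qquad 0\le j\le r.$$

Put $K_{r+1}=I$, and let $\Pi$ be the orthogonal projection onto $\mathscr N^\perp$. Add $\mathscr N$ to $\mathscr U$. Add also the subspaces of Lemma 3.4 for the vectors $\Pi H_0v$ and $\Pi B_iv$, where $v$ runs over an orthonormal basis of $\mathscr N$.

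Let $\eta=\sum_j\alpha_j\eta^j$ lie in the simplex. Let $v+y$, with $v\in\mathscr N$ and $y\in\mathscr N^\perp$, be a unit eigenvector of $H(\eta)$ with eigenvalue $\lambda\ge\mu$. Projecting the eigenvalue equation gives

$$\Big(\sum_{j=0}^r\alpha_jK_j+\beta I\Big)y=\Pi\Big(H_0+\sum_i\eta_iB_i\Big)v,\qquad \beta=\lambda-\mu+\sum_j\alpha_j\tau(\eta^j)-\tau(\eta)\ge0.$$

The matrix on the left is $1+\beta$ times a convex combination of $K_0,\dots,K_{r+1}$. Hence the eigenvector is within $O(\varepsilon^2)$ of $\mathscr U$.

Since $\dim\mathscr E_\mu(\eta)\le\dim\mathscr N=O(1)$, the same holds for every unit vector of $\mathscr E_\mu(\eta)$. Its projection $u$ therefore satisfies $u^\top H(\eta)u\ge\mu-O(\varepsilon^2)>0$. Enlarging $\mathscr U$ preserves both this estimate and the covering of $Z(\mathscr U)$. Summing the costs of the tests and the simplices gives the stated bound. ∎

### 3.3 The algorithm

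*Proof of Theorem 1.1(i)* For a level $\gamma$, apply Theorem 3.1 at each of the $O(\varepsilon^{-r/2})$ grid nodes $\theta$. Maximize $f$ over the unit vectors of each resulting subspace, which needs no further products. By (2.1) and Theorem 2.1, either we find $x$ with $f(x)>\gamma$, or $f^*\le\gamma+(C_1+2r)\varepsilon$.

Since $|f|\le C$, bisection on $\gamma$ gives an $O(\varepsilon)$-maximizer after $O(\log(1/\varepsilon))$ levels. The total cost is $\varepsilon^{-r}\log n\,(\log(1/\varepsilon))^{O(1)}$. Rescaling $\varepsilon$ finishes the proof. ∎

## 4 A testing problem for the kernel of a random matrix

Under the law $\mathbb P_0$, let $X$ be an $(N-1)\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and put $M=X^\top X$. Its kernel is a uniformly distributed line, spanned by a unit vector $u$. Let $F_1,\dots,F_J$ be symmetric matrices with

$$\|F_j\|<1,\qquad\operatorname{tr}F_j=0,\qquad\operatorname{tr}F_j^2\le N/m,\qquad\operatorname{tr}F_iF_j=0\quad(i\ne j). \tag{4.1}$$

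Put $\Sigma_j=I+F_j$, and define $\mathbb P_j$ by the density

$$\frac{d\mathbb P_j}{d\mathbb P_0}=(\det\Sigma_j)^{-1/2}(u^\top\Sigma_j^{-1}u)^{-N/2}. \tag{4.2}$$

Under $\mathbb P_j$ the kernel is distributed as the span of an $\mathcal N(0,\Sigma_j)$ vector. The law of $\|X\|$ is unchanged, because $\|X\|$ is independent of the kernel under $\mathbb P_0$.

**Theorem 4.1** *There are absolute constants $\alpha>0$ and $m_0$ with the following property. Suppose $m\ge m_0$, $\max\{m,J\}\le N^\alpha$, and (4.1) holds. If a randomized algorithm multiplies $M$ by at most $q\le\alpha Jm\log N/100$ vectors, then its probabilities of accepting under $\mathbb P_0$ and under $J^{-1}\sum_j\mathbb P_j$ differ by at most $1/20$.*

*Proof* Fix the random seed. We may assume that there are exactly $q\ge1$ queries $v_1,\dots,v_q$ and that they are orthonormal. We work under $\mathbb P_0$ and bound the likelihood ratio from below.

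Call a quantity *moderate* if its norm is $O(N^{C\alpha})$ and *negligible* if its norm is $O(N^{C\alpha-2/5})$, where $C$ is absolute. Write $\approx$ for equality up to a negligible term. Note that $q\le N^{3\alpha}$. Only finitely many constants $C$ occur, and we choose $\alpha$ so that $C\alpha<1/10$ for all of them. Taking $m_0$ large then makes $N$ as large as needed.

*Step 1: the conditional law of the kernel.* We use the deferred factorization of a Wishart matrix, as in [4]. Put $Q_t=I-\sum_{s\le t}v_sv_s^\top$. On an enlarged probability space,

$$M=\sum_{s\le t}y_sy_s^\top+Q_tX_t^\top X_tQ_t,\qquad y_t=\chi_tv_t+Q_tg_t. \tag{4.3}$$

Here $g_t\sim\mathcal N(0,I/N)$, and $N\chi_t^2$ is chi-squared with $N-t$ degrees of freedom. Both are independent of $\mathcal F_{t-1}$, where $\mathcal F_t=\sigma(\chi_s,g_s:s\le t)$. The matrix $X_t$ has $N-1-t$ rows, has independent $\mathcal N(0,1/N)$ entries, and is independent of $\mathcal F_t$.

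To prove this by induction, note that (4.3) at time $t-1$ makes the previous answers, and hence $v_t$, measurable with respect to $\mathcal F_{t-1}$. Rotate the rows of $X_{t-1}$ so that $X_{t-1}v_t=\chi_te_1$. Its action on $v_t^\perp$ remains Gaussian and independent of $\chi_t$. Replace its action on $v_t$ by a fresh Gaussian vector. Call the first row of the result $g_t^\top$ and the remaining rows $X_t$. This gives (4.3) at time $t$.

Let $V,G,Y$ have columns $v_t,g_t,y_t$. Then $Y^\top V=\operatorname{diag}(\chi_t)+T$, where $T$ is the strictly upper triangular part of $G^\top V$. The kernel of $M$ is determined by $Y^\top u=0$ and $X_qQ_qu=0$. Given $\mathcal F_q$, it is therefore distributed as the span of $\Pi g$, where

$$\Pi=I-V(Y^\top V)^{-1}Y^\top,\qquad g\sim\mathcal N(0,I).$$

*Step 2: typical transcripts.* Consider the variables $\chi_t^2$, the variables $g_s^\top Ag_t$, and the variables $g_s^\top Av_t$ with $t\le s$, for $A\in\{I,F_j,F_iF_j\}$. There are $O(N^{8\alpha})$ of them, each with variance at most $2/N$. By Chebyshev's inequality, with probability $1-o(1)$ all lie within $N^{-2/5}$ of their means. We work on this event.

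Then $G^\top G\approx I$, $G^\top V\approx T$ and $Y\approx V+G$. In particular $\|T\|$ exceeds $1$ by at most a negligible amount. Since $T^q=0$, the matrix $R=(I+T)^{-1}$ has norm at most $2q$, and $(Y^\top V)^{-1}\approx R$. Put $U=VR$. Using $Y^\top Y\approx R^{-1}+R^{-\top}$, we obtain

$$\Omega:=\Pi\Pi^\top-I\approx-UG^\top-GU^\top. \tag{4.4}$$

Both sides have rank at most $2q$.

*Step 3: most alternatives receive little attention.* Let $K_j$ be the strictly upper triangular part of $G^\top F_jV$, multiplied on the right by $R$. Then $K_j$ is strictly upper triangular and $G^\top F_jU\approx K_j$.

By (4.1), the Gram matrix of $[G,\sqrt mF_1G,\dots,\sqrt mF_JG]$ is at most $I$, up to a negligible term. Applying the transpose of this block matrix to $U$ gives

$$\|TR\|_F^2+m\sum_j\|K_j\|_F^2\le\|R\|_F^2+1.$$

Now $R$ is unit upper triangular and $TR=I-R$, so $\|R\|_F^2-\|TR\|_F^2=q$. Hence $\sum_j\|K_j\|_F^2\le2q/m$. At least $99\%$ of the indices therefore satisfy $\|K_j\|_F^2\le2\alpha\log N$. Fix such an index $j$.

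For a strictly triangular $K$, the singular values of $I+K$ satisfy $\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|K\|_F^2$. Every term is nonnegative, which yields Carleman's inequality [5]:

$$\|(I+K)^{-1}\|\le\exp\big((1+\|K\|_F^2)/2\big).$$

Thus $(I+tK_j)^{-1}$ is moderate, uniformly for $0\le t\le1$.

*Step 4: a determinant.* Put $F=tF_j$, $\Sigma=I+F$ and $\Delta=\Sigma^{-1}-I$. By (4.4), $I-F\Omega$ differs from $I+[FU,FG][G,U]^\top$ by a negligible matrix of rank at most $4q$. Since $G^\top FG\approx0$,

$$I+[G,U]^\top[FU,FG]\approx\begin{pmatrix}I+tK_j&0\\U^\top FU&I+tK_j^\top\end{pmatrix}.$$

The matrix on the right has determinant one and a moderate inverse. By the identities of Sylvester and Woodbury, $\det(I-F\Omega)\approx1$ and $(I-F\Omega)^{-1}$ is moderate. From $\Sigma(I+\Delta\Pi\Pi^\top)=I-F\Omega$ we get

$$\det\Sigma\,\det(I+\Pi^\top\Delta\Pi)\approx1. \tag{4.5}$$

The symmetric matrix $I+\Pi^\top\Delta\Pi$ equals $I$ at $t=0$ and is never singular, so it is positive definite. From now on $t=1$.

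*Step 5: the likelihood ratio.* Let $\Lambda_j$ be the conditional expectation of (4.2) given $\mathcal F_q$. Put $x=\Pi g$, $a=x^\top\Delta x$ and $b=\|x\|^2$. Using $\log(1+s)\le s$ and (4.5),

$$\Lambda_j=(\det\Sigma)^{-1/2}\,\mathbb E_g\Big(1+\frac ab\Big)^{-N/2}\ge(1-o(1))\,\widetilde{\mathbb E}\exp\frac{a(b-N)}{2b}.$$

Here $\widetilde{\mathbb E}$ refers to the law tilted by $e^{-a/2}$. Under it, $x$ is a centered Gaussian vector with covariance

$$\Pi(I+\Pi^\top\Delta\Pi)^{-1}\Pi^\top=(I+\Xi)\Sigma,\qquad\Xi=\Sigma\Omega(I-F\Omega)^{-1}.$$

The matrix $\Xi$ is moderate and has rank at most $2q$. Also $\Sigma\Delta=-F$, $\operatorname{tr}F=0$ and $\operatorname{tr}\Sigma=N$. The formulas for the mean and variance of a Gaussian quadratic form now give

$$\widetilde{\mathbb E}\,a^2\le3N/m,\qquad\widetilde{\mathbb E}(b-N)^2\le9N.$$

With tilted probability at least $0.98$, we thus have $|a|\le18\sqrt{N/m}$ and $|b-N|\le30\sqrt N$. Hence $\Lambda_j\ge(0.98-o(1))e^{-300/\sqrt m}\ge0.97$.

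Consequently $\Lambda=J^{-1}\sum_j\Lambda_j\ge0.96$ with probability $1-o(1)$. The total variation distance on $\mathcal F_q$ is $\mathbb E_0(1-\Lambda)_+\le0.04+o(1)$. ∎

## 5 Hard instances of problem (1.1)

Put $\rho=2r-1$ and $m=2^\ell\ge8$. Let $N=N_1N_2$, where $N_1=2m^{\rho+1}$ and $N\ge m^C$ for a sufficiently large $C$. "With high probability" means with probability tending to one as $m\to\infty$, uniformly in $N$. We identify $\mathbb R^N$ with the $N_1\times N_2$ matrices. For such a vector $z$, the norm $\|z\|$ remains the Euclidean one.

### 5.1 A pencil with $\rho$ parameters

**Lemma 5.1** *With high $\mathbb P_0$-probability, $\|X\|\le3$ and for every $z\in\mathbb R^N$ there is $\bar z$ with*

$$\bar z\bar z^\top=\frac{\|z\|^2}{N_1}I,\qquad\|z-\bar z\|^2\le2\|z\|\|Xz\|+\frac{\|z\|^2}{16m}.$$

*Proof* We use three standard facts [7,10]. A standard Gaussian $p\times q$ matrix has expected norm at most $\sqrt p+\sqrt q$. A $1$-Lipschitz function of $X$ deviates from its mean by more than $t$ with probability at most $2e^{-Nt^2/2}$. Finally, for a nonempty closed set $S$ of unit vectors, Gordon's inequality gives

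$$\sqrt N\,\mathbb E\min_{z\in S}\|Xz\|\ge\sqrt{N-2}-\mathbb E\max_{z\in S}\langle g,z\rangle,\qquad g\sim\mathcal N(0,I).$$

The first two facts give $\|X\|\le3$.

Let $S_t$ consist of the unit vectors with nuclear norm $\|z\|_*\le(1-t)\sqrt{N_1}$. For this set the last expectation is at most $(1-t)\sqrt N+N_1$. So with high probability $\|Xz\|\ge t-1/(64m)$ on $S_t$, simultaneously for all multiples $t\in[0,1]$ of $1/(64m)$. Every unit $z$ then satisfies

$$1-\|z\|_*/\sqrt{N_1}\le\|Xz\|+1/(32m).$$

Obtain $\bar z$ by replacing all singular values of $z$ by $N_1^{-1/2}$. Then $\|z-\bar z\|^2$ is twice the left side. The general case follows by scaling. ∎

Pair the first $2m^\rho$ rows of $z$ into complex vectors $z_a\in\mathbb C^{N_2}$, indexed by $a\in\{0,\dots,m-1\}^\rho$. For $\varphi\in\mathbb R^\rho$ put

$$C_\varphi z=\big(\operatorname{Re}(e^{\mathrm ia\cdot\varphi}z_a)\big)_a.$$

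Let $F(\varphi)$ be the matrix of the quadratic form $\sum_a\|z_a\|^2-2\|C_\varphi z\|^2$. It is a direct sum of plane reflections and a zero block, and

$$\operatorname{tr}F(\varphi)F(\varphi')=2N_2\sum_a\cos\big(2a\cdot(\varphi-\varphi')\big).$$

Let $\varphi^1,\dots,\varphi^J$ enumerate $\frac\pi m\{0,\dots,\frac m8-1\}^\rho$, so that $J=(m/8)^\rho$. By orthogonality of characters, the matrices $F_j=(1-m^{-3})F(\varphi^j)$ satisfy (4.1).

The matrix $\Sigma_j$ equals $m^{-3}I$ on the row space of $C_{\varphi^j}$, which has dimension $N/(2m)$. Chebyshev's inequality therefore gives

$$\|C_{\varphi^j}u\|\le m^{-2}\quad\text{with high }\mathbb P_j\text{-probability}. \tag{5.1}$$

We generate the fast rotations $e^{\mathrm ia\cdot\varphi}$ by a chain of slow ones. For $\theta\in\mathbb R^\rho$ and each $a$, fix a sequence $\vartheta_{a,1},\dots,\vartheta_{a,\rho m}$ in which $\theta_i$ occurs $a_i$ times and the other entries are zero. Let $\xi$ consist of $z$ and of vectors $y_{a,t}\in\mathbb C^{N_2}$ for $1\le t\le\rho m$, and put $y_{a,0}=z_a$. Define the real-linear map

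$$P(\theta)\xi=\Big(Xz,\ \big((1-\mathrm i\vartheta_{a,t})y_{a,t}-(1+\mathrm i\vartheta_{a,t})y_{a,t-1}\big)_{a,t},\ (\operatorname{Re}y_{a,\rho m})_a\Big).$$

Then $P(\theta)=P_0+\sum_i\theta_iP_i$, and all $\|P_i\|\le C$ when $\|X\|\le3$.

**Lemma 5.2** *With high $\mathbb P_0$-probability, $\|\xi\|\le Cm\|P(\theta)\xi\|$ for all $\theta$ and $\xi$. With high $\mathbb P_j$-probability, there are $\theta\in[0,\frac14]^\rho$ and $\xi\ne0$ with $\|P(\theta)\xi\|\le m^{-2}\|\xi\|$.*

*Proof* Put $\varphi_i=2\arctan\theta_i$, $\delta=\|P(\theta)\xi\|$ and $y_t=(y_{a,t})_a$. Each step of a chain multiplies by $e^{2\mathrm i\arctan\vartheta_{a,t}}$, up to an error no larger than its residual. By the Cauchy–Schwarz inequality,

$$\|C_\varphi z\|\le2\sqrt{\rho m}\,\delta,\qquad\|y_t\|\le\|y_0\|+\sqrt{\rho m}\,\delta.$$

For $\bar z$ from Lemma 5.1 we have $\|C_\varphi\bar z\|^2=\|z\|^2/(2m)$. Thus

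$$\frac{\|z\|^2}{2m}\le2\|C_\varphi z\|^2+2\|z-\bar z\|^2\le8\rho m\delta^2+4\delta\|z\|+\frac{\|z\|^2}{8m},$$

and so $\|z\|\le Cm\delta$. Next, $\|y_0\|\le\|z\|/\sqrt m+\|z-\bar z\|\le C\sqrt m\,\delta$. It follows that $\sum_t\|y_t\|^2\le Cm^2\delta^2$, which proves the first claim.

For the second, take $z=u$ and $\theta_i=\tan(\varphi^j_i/2)\le\frac14$. Choose the $y_{a,t}$ so that the chain residuals vanish, and apply (5.1). ∎

We now remove the parameters from the pencil. Let $x=(x_\beta)$ consist of vectors of the same type as $\xi$, indexed by $\beta\in\{0,\dots,\ell\}^\rho$. Define commuting contractions by $(S_ix)_\beta=x_{\beta+e_i}$, with out-of-range entries equal to zero. Put

$$\hat Px=P_0x_0+\sum_iP_ix_{e_i},\qquad\mathcal V(x)=\min_{\theta\in\mathbb R^\rho}\sum_i\|(S_i-\theta_iI)x\|^2.$$

**Lemma 5.3** *The minimum of $\mathcal V(x)+\|\hat Px\|^2$ over unit vectors is at least $cm^{-2}$ with high $\mathbb P_0$-probability, and at most $Cm^{-4}$ with high $\mathbb P_j$-probability. This remains true if coordinates are appended on which $S_i=0$ and $\hat P=I$.*

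*Proof* For any $\theta$ and $x$, put $\delta^2=\sum_i\|(S_i-\theta_iI)x\|^2+\|\hat Px\|^2$. We show that $\|x\|\le Cm\delta$ under the first conclusion of Lemma 5.2. This inequality clearly survives appending coordinates.

If some $|\theta_i|>\frac12$, then $S_i^{\ell+1}=0$ gives $\|(S_i-\theta_iI)^{-1}\|\le4m$, and we are done. Otherwise, $\|x_{e_i}-\theta_ix_0\|\le\delta$ gives $\|P(\theta)x_0\|\le C\delta$, so $\|x_0\|\le Cm\delta$. Let $x^{(i)}$ be the part of $x$ with $\beta_{i+1}=\dots=\beta_\rho=0$. Then

$$\|x^{(i)}\|\le\|x^{(i-1)}\|+\|S_ix^{(i)}\|\le\|x^{(i-1)}\|+\tfrac12\|x^{(i)}\|+\delta.$$

Induction on $i$ gives $\|x\|\le Cm\delta$.

Under the second conclusion of Lemma 5.2, take $x_\beta=\theta^\beta\xi$. Then $\|(S_i-\theta_iI)x\|\le4^{-\ell}\|x\|=m^{-2}\|x\|$ and $\hat Px=P(\theta)\xi$. ∎

### 5.2 Realization by a convex function of quadratic forms

The next lemma combines the remainder formula for linear Kergin interpolation [15] with the hereditary functional calculus [1].

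**Lemma 5.4** *Let $\psi$ be real analytic near $0\in\mathbb R^\rho$, with $\psi(0)=0$ and $\nabla^2\psi(0)\succ0$, and let $\delta>0$. For any commuting real contractions $S_1,\dots,S_\rho$ there are symmetric $A_0,\dots,A_\rho$ of norm at most $\delta$ such that, for every unit $x$,*

$$c\,\mathcal V(x)\le-x^\top A_0x-\psi(x^\top A_1x,\dots,x^\top A_\rho x)\le C\,\mathcal V(x).$$

*Here $c,C>0$ depend only on $\psi$ and $\delta$.*

*Proof* A linear term of $\psi$ can be absorbed in $A_0$, so assume $\nabla\psi(0)=0$. Let $g$ be the local Legendre transform of $\psi$. It is analytic, with $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)\succ0$. Two applications of the fundamental theorem of calculus give

$$g(\omega)-\Big[g(z)+\int_0^1\nabla g(z+t(w-z))^\top(\omega-z)\,dt\Big]=(\omega-w)^\top R\,(\omega-z),$$

where

$$R=\int_0^1\!\!\int_0^t\nabla^2g\big((1-t)z+(t-s)w+s\omega\big)\,ds\,dt.$$

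Expand in power series and replace each monomial $w^\beta z^{\beta'}$ by $(\sigma S^\top)^\beta(\sigma S)^{\beta'}$. For small $\sigma>0$ and small $\|\omega\|$, the series converge absolutely, uniformly in the $S_i$.

The bracket is affine in $\omega$. After symmetrization it becomes $A(\omega)=A_0+\sum_i\omega_iA_i$, with $\|A_i\|=O(\sigma)$. The matrix $R$ becomes the block matrix $\frac12\nabla^2g(0)\otimes I+O(\sigma+\|\omega\|)$. So there is $\sigma_0>0$ such that, for $\sigma,\|\omega\|\le\sigma_0$,

$$g(\omega)-x^\top A(\omega)x\ \asymp\ \sum_i\|(\omega_iI-\sigma S_i)x\|^2.$$

Fix $\sigma$ small enough and minimize both sides over $\|\omega\|\le\sigma_0$. By Legendre duality, the left side becomes the middle term of the lemma. The right side becomes $\sigma^2\mathcal V(x)$, attained at $\omega_i=\sigma x^\top S_ix$. ∎

### 5.3 Turning concave directions into convex ones

It remains to extract a strictly convex function of $2r-1$ quadratic forms from only $r$ ratios. We do this with $r$ additional coordinates.

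Let $\hat A,A_1,\dots,A_\rho$ be symmetric of norm at most one. On vectors $(t,x)\in\mathbb R^r\times\mathbb R^{n-r}$ consider the quadratic forms

$$p_0=x^\top\hat Ax-2\|x\|^2,\qquad p_i=x^\top A_ix\quad(1\le i\le r),$$

$$s_1=t_1^2-\sum_{i\ge2}t_i^2-\|x\|^2,\qquad s_i=2t_1t_i+x^\top A_{r+i-1}x\quad(2\le i\le r).$$

For $\kappa>0$, let $B_i$, $W_i$ and $D$ be, respectively, the matrices of

$$\tfrac32\kappa(p_i-s_i),\qquad\tfrac32\big(\|t\|^2+\|x\|^2-\kappa(p_i+s_i)\big),\qquad\kappa^2p_0-\kappa\sum_{i=1}^r(p_i-s_i). \tag{5.2}$$

For small $\kappa$ they satisfy (1.2), and on the unit sphere

$$\frac f{\kappa^2}=p_0+\sum_{i=1}^r\frac{p_i^2-s_i^2}{1-\kappa(p_i+s_i)}. \tag{5.3}$$

**Lemma 5.5** *There are $\kappa,\delta>0$, a number $\gamma_0$ and a function $\psi$ as in Lemma 5.4, all depending only on $r$, with the following property. If $\|\hat A\|,\|A_i\|\le2\delta$, then the instance (5.2) satisfies (1.2), and*

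$$\frac{f^*}{\kappa^2}-\gamma_0=\vartheta\max_{\|x\|=1}\Big[x^\top\hat Ax+\psi(x^\top A_1x,\dots,x^\top A_\rho x)\Big]$$

*for some $\vartheta\in[\frac18,\frac12]$.*

*Proof* Write a unit vector as $(\sqrt{1-\lambda}\,t,\sqrt\lambda\,x)$, with $t,x$ unit and $\lambda\in[0,1]$. Put

$$d=x^\top\hat Ax,\qquad h=(x^\top A_ix)_i=(h',h'')\in\mathbb R^r\times\mathbb R^{r-1}.$$

The vector $v=(t_1^2-\sum_{i\ge2}t_i^2,\,2t_1t_2,\dots,2t_1t_r)$ ranges over the unit sphere of $\mathbb R^r$ when $r\ge2$, and equals $1$ when $r=1$. We have

$$p_0=\lambda(d-2),\qquad(p_1,\dots,p_r)=\lambda h',\qquad s=(1-\lambda)v+\lambda(-1,h'').$$

Let $\Phi_\kappa(d,h)$ be the maximum of the right side of (5.3) over $(\lambda,v)$. At $(\kappa,d,h)=0$ the function being maximized is

$$-2\lambda-(1-2\lambda)^2-2\lambda(1-\lambda)(1-v_1).$$

It has a unique maximum, at $\lambda=\frac14$ and $v=e_1$, and this maximum is nondegenerate. By compactness and the implicit function theorem, $\Phi$ is analytic in $(\kappa,d,h)$ near $0$. Maximizing over $v$ first,

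$$\Phi_0(d,h)=\max_\lambda\Big[\lambda(d-2)+\lambda^2\|h'\|^2-\big(1-\lambda-\lambda\sqrt{1+\|h''\|^2}\big)^2\Big].$$

The envelope theorem then gives

$$\Phi_0(d,h)=-\frac34+\frac d4+\frac{\|h'\|^2}{16}+\frac{\|h''\|^2}8+O(d^2+\|h\|^4).$$

Hence, near $0$, the equation $\Phi_\kappa(d,h)=\Phi_\kappa(0,0)$ has a solution $d=-\psi_\kappa(h)$ that is analytic in $(\kappa,h)$. It satisfies $\psi_\kappa(0)=0$ and $\nabla^2\psi_0(0)\succ0$.

Fix $\kappa>0$ so small that (1.2) holds, $\nabla^2\psi_\kappa(0)\succ0$, and $\partial_d\Phi_\kappa\in[\frac18,\frac12]$ near $0$. Put $\psi=\psi_\kappa$ and $\gamma_0=\Phi_\kappa(0,0)$. For small $\delta$, the mean value theorem shows that $\Phi_\kappa(d,h)-\gamma_0$ equals $d+\psi(h)$ times a factor in $[\frac18,\frac12]$. Maximizing over $x$ proves the lemma. ∎

*Proof of Theorem 1.1(ii)* Let $m$ be the largest power of two not exceeding $c_2\varepsilon^{-1/2}$, where $c_2$ is a small constant fixed below. The space in Lemma 5.3 has dimension $(\ell+1)^\rho(\rho+1)N_1N_2$. Choose $N_2$ maximal so that this is at most $n-r$, and append coordinates to reach $n-r$. If $n\ge\varepsilon^{-C}$ with $C$ large, then $N\ge\sqrt n$ and all size conditions of Sections 4 and 5 hold.

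Take $\kappa,\delta,\gamma_0,\psi$ from Lemma 5.5 and $A_0,\dots,A_\rho$ from Lemma 5.4. Put $\hat A=A_0-c_3\hat P^\top\hat P$, where the constant $c_3>0$ ensures $\|\hat A\|\le2\delta$ whenever $\|X\|\le3$.

In the resulting instance (5.2), the matrices $B_i$ and $W_i$ do not depend on $X$. The matrix $D$ is a fixed matrix minus $\kappa^2c_3M$ placed in one diagonal block. So one product can be simulated by one multiplication by $M$.

By Lemmas 5.3–5.5, with high probability the instance satisfies (1.2), and

$$f^*\le\kappa^2\gamma_0-cm^{-2}\ \text{ under }\mathbb P_0,\qquad f^*\ge\kappa^2\gamma_0-Cm^{-4}\ \text{ under each }\mathbb P_j.$$

For $c_2$ and $\varepsilon_0$ small enough, these thresholds differ by more than $2\varepsilon$.

Suppose an algorithm uses at most $q$ products; we stop it after $q$ products on any instance violating (1.2). One further product turns an $\varepsilon$-maximizer into an estimate of $f^*$ within $\varepsilon$. Accept when the estimate exceeds the midpoint of the two thresholds. This test accepts with probability at most $\frac13+o(1)$ under $\mathbb P_0$, and at least $\frac23-o(1)$ under each $\mathbb P_j$. Theorem 4.1 therefore forces

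$$q+1>\frac\alpha{100}Jm\log N\ge c\,m^{2r}\log n\ge c\,\varepsilon^{-(k-1)}\log n.\qquad∎$$

## 6 Concluding remarks and future work

For real data satisfying (1.2), fixed $k\ge2$ and sufficiently large dimension, the exponent of $1/\varepsilon$ in the matrix-vector complexity of (1.1) is $k-1$. Together with the known result for one quotient, the exponents for $k=1,2,3,4,\dots$ are $\frac12,1,2,3,\dots$. The lower bound applies to any combination of trust-region steps, self-consistent field iterations and restarts that sees $D$ only through products and guarantees a global $\varepsilon$-maximizer.

Several questions remain. We have not determined the power of $\log(1/\varepsilon)$, the smallest dimension in which the lower bound holds, or the dependence on $k$ and on the condition numbers of the $W_i$. The construction in Section 5.3 uses real vectors, and we make no claim about the exponent for complex Hermitian data. Finally, the method of Section 3 solves its projected problems exactly. Their size is bounded independently of $n$, but an efficient floating-point implementation would need further work.

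## References

1. Agler, J.: *The Arveson extension theorem and coanalytic models*, Integral Equations Operator Theory, 5, 608–631 (1982)
2. Agrachev, A., Lerario, A.: *Systems of quadratic inequalities*, Proc. London Math. Soc., 105, 622–660 (2012)
3. Bachmayr, M., Cohen, A.: *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp., 86, 701–724 (2017)
4. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: *The gradient complexity of linear regression*, COLT (2020), arXiv:1911.02212
5. Carleman, T.: *Zur Theorie der linearen Integralgleichungen*, Math. Z., 9, 196–217 (1921)
6. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: *Query lower bounds for log-concave sampling*, arXiv:2304.02599 (2023)
7. Davidson, K. R., Szarek, S. J.: *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, vol. I, 317–366 (2001)
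8. Dudley, R. M.: *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10, 227–236 (1974)
9. Friml, D., Václavek, P.: *Probability-one optimization of generalized Rayleigh quotient sum for multi-source generalized total least-squares*, arXiv:2506.09573 (2025)
10. Gordon, Y.: *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math., 1317, 84–106 (1988)
11. Grünbaum, B.: *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10, 1257–1261 (1960)
12. Kuczyński, J., Woźniakowski, H.: *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13, 1094–1122 (1992)
13. Li, C.-K., Poon, Y.-T.: *The joint essential numerical range of operators: convexity and related results*, Studia Math., 194, 91–104 (2009)
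14. Lu, D., Prajapati, A., Sharma, P., Bora, S.: *Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotient*, arXiv:2407.03784 (2024)
15. Micchelli, C. A.: *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math., 10, 485–497 (1980)
16. Nguyen, V.-B., Sheu, R.-L., Xia, Y.: *Maximizing the sum of a generalized Rayleigh quotient and another Rayleigh quotient on the unit sphere via semidefinite programming*, J. Global Optim., 64, 399–416 (2016)
17. Shen, K., Yu, W.: *Fractional programming for communication systems, Part I: power control and beamforming*, IEEE Trans. Signal Process., 66, 2616–2630 (2018)
18. Simchowitz, M., El Alaoui, A., Recht, B.: *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC (2018), arXiv:1804.01221
19. Wang, L.-F., Xia, Y.: *A linear-time algorithm for globally maximizing the sum of a generalized Rayleigh quotient and a quadratic form on the unit sphere*, SIAM J. Optim., 29, 1844–1869 (2019)
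20. Wang, X., Wang, L., Xia, Y.: *An efficient global optimization algorithm for maximizing the sum of two generalized Rayleigh quotients*, arXiv:1706.00596 (2017)
21. Zhang, L.-H.: *On optimizing the sum of the Rayleigh quotient and the generalized Rayleigh quotient on the unit sphere*, Comput. Optim. Appl., 54, 111–139 (2013)
22. Zhang, L.-H.: *On a self-consistent-field-like iteration for maximizing the sum of the Rayleigh quotients*, J. Comput. Appl. Math., 257, 14–28 (2014)
23. Zhang, L.-H., Chang, R.: *A nonlinear eigenvalue problem associated with the sum-of-Rayleigh-quotients maximization*, CSIAM Trans. Appl. Math., 2, 313–335 (2021)
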